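\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\mfold}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\probL}{\mathcal{P}_{\mathrm{ac}}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\len}{len}
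\DeclareMathOperator{\energy}{energy}
\DeclareMathOperator{\vecspan}{span}
\DeclareMathOperator{\tr}{tr}

\title{Elementary proofs for manifold learning in Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamm, Moosm\"uller, Schmitzer and Thorpe introduced a class of
finite-dimensional submanifolds of Wasserstein space and proved that a
neighborhood graph on random samples converges to the submanifold, at an
explicit rate, in the $\infty$-Gromov--Wasserstein distance. We give a short
proof of this theorem, with the same rate and directly from its hypotheses. The
optimal matching theorems behind the original proof are replaced by a sorting
argument and Hoeffding's inequality, which treat all dimensions $m\geq1$ at
once. The geometric input comes from a single inequality, obtained by expanding
a square and applying Taylor's formula. The same inequality yields their
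theorems on local linearization and on the recovery of tangent spaces, the
latter with error $O(t)$ in place of $O(\sqrt t)$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

\paragraph{Submanifolds of Wasserstein space}
Suppose that each point of a data set is a probability measure, and that these
measures depend on a few hidden parameters. Hamm, Moosm\"uller, Schmitzer and
Thorpe \cite{HMST} model this by an $m$-dimensional family $\Lambda$ of measures
that are deformed into one another by regular gradient vector fields. Such a
family carries two metrics: the Wasserstein-2 distance $\W$, which can be
computed from the data, and the distance $\W_\Lambda$ along paths in $\Lambda$,
which one would like to learn.

\paragraph{Graph approximation}
As in the Isomap algorithm \cite{Isomap}, draw $N$ samples from $\Lambda$, join
those within distance $\varepsilon$ of each other, and take shortest paths in
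the resulting graph. The main theorem of \cite{HMST}, Theorem~3.2 there, bounds
the $\infty$-Gromov--Wasserstein distance between this graph and
$(\Lambda,\W_\Lambda)$ by
\begin{equation}\label{eq:rate}
C\Big(\frac{h_N}{\varepsilon}+\varepsilon\Big),
\qquad h_N:=\Big(\frac{\log N}{N}\Big)^{1/m},
\end{equation}
for $m\geq3$, with an additional term $C(\log N)^{3/4}N^{-1/2}$ for $m=2$. Its
proof relies on the sharp $\infty$-transport estimates for empirical measures of
Garc\'ia Trillos and Slep\v{c}ev \cite{GTS}. These lose a logarithmic factor in
dimension two, which therefore needs a second argument, based on an auxiliary
density from \cite{CGT}.

Related work treats Isomap for parametric families of densities \cite{ACQ},
graph Laplacians in metric spaces \cite{XS}, and semi-supervised learning in
Wasserstein space \cite{ORST}. Measured Gromov--Hausdorff convergence of learned
metrics, without a rate, is used in \cite{GJSS}. We know of no proof of
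\eqref{eq:rate} in the setting of \cite{HMST} other than the original one.

\paragraph{Stability of optimal transport maps}
To compare $\W$ with $\W_\Lambda$ one must know that a short gradient flow moves
mass almost optimally. This is a question of stability near a regular transport
map. Quantitative answers go back to an argument of Ambrosio reported by Gigli
\cite{Gigli}; see also \cite{LN}. Closest to what we need are the Lipschitz
estimates for smooth, strongly convex potentials in \cite[Theorem~6]{MBNW} and
\cite[Theorem~3]{BM}.

\subsection{Outline and contribution}

Our proof of \eqref{eq:rate} has a geometric and a probabilistic part.

Section~\ref{sec:sub} contains the geometric part, the bound
$\W_\Lambda\leq\W+C\W^2$. It follows from Lemma~\ref{lem:key}, a variant of the
estimates of \cite{MBNW,BM} for small displacements. As in those papers,
optimality is combined with the fact that a potential has the same mean under
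two maps with the same law. We use the potential of the velocity field itself,
so that no Legendre transform and no auxiliary measure appears. We also need
neither the existence of geodesics in $\Lambda$ nor the pull-back of the metric
to the parameter manifold.

Section~\ref{sec:graph} contains the probabilistic part and the main
simplification. In \cite{HMST} one matching between the sampling measure and the
empirical measure does two jobs. It provides samples near a given path, and it
provides the coupling in the Gromov--Wasserstein distance. The first job needs
accuracy $h_N$ but no conservation of mass, so a covering bound suffices. The
second needs conservation of mass, but only accuracy $\sqrt{h_N}$, because
\begin{equation}\label{eq:amgm}
2\sqrt{h_N}\leq \frac{h_N}{\varepsilon}+\varepsilon
\qquad\text{for every }\varepsilon>0.
\end{equation}
This cruder accuracy is what one gets by arranging small cells in a row and
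matching the two measures in order. Thus no optimal matching theorem is needed,
and dimension two plays no special role.

The tools for this step are classical. The row of cells comes from a lemma of
Sekanina \cite{Sek} and Karaganis \cite{Kar}, whose short proof we include.
Matching in order is a discrete version of coupling along a space-filling curve
\cite{BJGR,LMXY}. The comparison of graph paths with curves is that of
Bernstein, de Silva, Langford and Tenenbaum \cite{BSLT}, which is also followed
in \cite{HMST}.

The two other principal results of \cite{HMST} follow from the geometric part
with little further work. Local linearization is Theorem~\ref{thm:lin}, and the
recovery of tangent spaces is treated in Section~\ref{sec:tangent}. Neither is
used in the proof of the main theorem.

\subsection{Notation and setting}

\begin{itemize}
\item The set $\Omega\subset\R^d$ is compact and convex, and $\probL(\Omega)$
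consists of the probability measures on $\Omega$ that have a Lebesgue density.
\item We write $F_\#\mu$ for a push-forward, $\Pi(\mu,\nu)$ for the set of
couplings, and $\W(\mu,\nu)^2:=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,\dd\pi$.
For $\mu,\nu\in\probL(\Omega)$ there is an optimal transport map $T$, that is,
$T_\#\mu=\nu$ and $\|T-\id\|_{\LL^2(\mu)}=\W(\mu,\nu)$ \cite{Brenier}.
\item The constant $C$ may change from line to line. It depends only on
$\Omega$, on the data of Assumption~\ref{asp} and, in Section~\ref{sec:graph},
on the sampling measure.
\end{itemize}

For a $\W$-Lipschitz curve $(\rho_t)_{t\in[0,1]}$, let $|\rho'|$ be its metric
derivative and $\len(\rho)=\int_0^1|\rho'|\,\dd t$ its length. Its
Benamou--Brenier energy is the infimum of
$\int_0^1\|u_t\|^2_{\LL^2(\rho_t)}\,\dd t$ over the vector fields $u$ that solve
$\partial_t\rho_t+\nabla\cdot(u_t\rho_t)=0$ weakly. We use the textbook identity
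\begin{equation}\label{eq:energy}
\energy(\rho)=\int_0^1|\rho'|^2\,\dd t
\end{equation}
(\cite[Theorem~8.3.1]{AGS}, \cite[Theorem~5.14]{San}) only to restate the
definition of $\W_\Lambda$.

\section{Submanifolds in Wasserstein space}\label{sec:sub}

\subsection{Parametrized submanifolds and their geodesic distance}

The following hypotheses are in force throughout. They are contained in
\cite[Assumption~2.1]{HMST}, which also asks for a lower bound on
$\|B_\theta\eta\|_{\LL^2(\lambda_\theta)}$ and for consistency along all
Lipschitz curves.

\begin{assumption}[The manifold model]\label{asp}\hfill
\begin{enumerate}[(i)]
\item \textbf{Parameter manifold:} $\mfold$ is a smooth, compact and connected
Riemannian manifold of dimension $m\geq1$, possibly with boundary, with distance
$d_\mfold$. For each $\theta\in\mfold$ we are given a set
$\cD_\theta\subset T_\theta\mfold$, star-shaped about $0$, with
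$\exp_\theta(\cD_\theta)=\mfold$ and
$d_\mfold(\theta,\exp_\theta\eta)=\|\eta\|_\theta$ for all $\eta\in\cD_\theta$.
\item \textbf{Embedding:} The map $E:\theta\mapsto\lambda_\theta$ from
$(\mfold,d_\mfold)$ to $(\probL(\Omega),\W)$ is bi-Lipschitz with constant
$L\geq1$. Its image is denoted by $\Lambda$.
\item \textbf{Gradient velocity fields:} $B_\theta$ is a linear map from
$T_\theta\mfold$ to the $\mathrm{C}^1$ gradient fields on $\R^d$. For
$\eta\in\cD_\theta$ put $\gamma(t):=\exp_\theta(t\eta)$ and
$v_t:=B_{\gamma(t)}\dot\gamma(t)$, so that $v_0=B_\theta\eta$. There is a
constant $K$, independent of $\theta$ and $\eta$, such that on $[0,1]\times\R^d$
\begin{equation}\label{eq:vel}
|v_0|\leq K\|\eta\|_\theta,\qquad
|\nabla v_0|\leq K\|\eta\|_\theta,\qquad
|\partial_tv_t|\leq K\|\eta\|_\theta^2 .
\end{equation}
\item \textbf{Consistency:} The flow $\varphi_t=\varphi_t^\eta$, given by
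$\varphi_0=\id$ and $\partial_t\varphi_t=v_t\circ\varphi_t$, satisfies
$(\varphi_t)_\#\lambda_\theta=\lambda_{\gamma(t)}$ for $t\in[0,1]$.
\end{enumerate}
\end{assumption}

The flow exists by the Picard--Lindel\"of theorem: for $t<1$ a small positive
multiple of $\dot\gamma(t)$ lies in $\cD_{\gamma(t)}$, so $v_t$ is
$K\|\eta\|_\theta$-Lipschitz by linearity.

In \cite{HMST}, $\W_\Lambda(\lambda,\lambda')$ is the infimum of
$\energy(\rho)^{1/2}$ over Lipschitz curves in $\Lambda$ from $\lambda$ to
$\lambda'$. By \eqref{eq:energy} we have $\energy(\rho)^{1/2}\geq\len(\rho)$,
with equality after reparametrization to constant speed. Hence
\[
\W_\Lambda(\lambda,\lambda')=\inf\{\len(\rho):\rho\text{ is a Lipschitz curve in
$\Lambda$ from $\lambda$ to $\lambda'$}\}.
\]
Taking for $\rho$ the image of a shortest path in $\mfold$ gives the second of
the inequalities
\begin{equation}\label{eq:equiv}
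\W(\lambda_\theta,\lambda_{\theta'})\leq
\W_\Lambda(\lambda_\theta,\lambda_{\theta'})\leq L\,d_\mfold(\theta,\theta').
\end{equation}
In particular, $(\Lambda,\W_\Lambda)$ is a compact and connected metric space.

\begin{lemma}[Short flows are almost straight]\label{lem:flow}
For $\eta\in\cD_\theta$ we have, on $[0,1]\times\Omega$,
\[
|\varphi_t-\id|\leq C\|\eta\|_\theta,\qquad
|\partial_t\varphi_t-B_\theta\eta|\leq C\|\eta\|_\theta^2 .
\]
\end{lemma}

\begin{proof}
Let $r:=\|\eta\|_\theta\leq\diam\mfold$. By \eqref{eq:vel},
$|v_t-v_0|\leq Kr^2$ on $\R^d$. Thus $|v_t|\leq Cr$, which gives the first
bound. For the second,
\[
|v_t\circ\varphi_t-v_0|\leq|(v_t-v_0)\circ\varphi_t|+|v_0\circ\varphi_t-v_0|
\leq Kr^2+Kr\cdot Cr.\qedhere
\]
\end{proof}

\subsection{Local linearization}

If a displacement is close to a gradient field with a small Lipschitz constant,
then every cheaper way to produce the same measure is close to it.

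\begin{lemma}[Stability of gradient displacements]\label{lem:key}
Let $\mu$ be a probability measure and let $\|\cdot\|$ be the norm of
$\LL^2(\mu;\R^d)$. Suppose that $X,Y,Z\in\LL^2(\mu;\R^d)$ satisfy
$Z_\#\mu=Y_\#\mu$ and $\|Z-X\|\leq\|Y-X\|$. Then, for every
$\frac12$-Lipschitz gradient field $v=\nabla\phi$ on $\R^d$,
\[
\|Z-Y\|\leq4\,\|Y-X-v\circ Y\|.
\]
\end{lemma}

\begin{proof}
Put $u:=Z-Y$. Expanding $\|u+Y-X\|^2\leq\|Y-X\|^2$ gives
\[
\|u\|^2\leq-2\langle Y-X,u\rangle .
\]
Since $\phi$ grows at most quadratically and $Y$, $Z$ have the same law,
Taylor's formula gives
\[
0=2\int(\phi\circ Z-\phi\circ Y)\,\dd\mu
\leq2\langle v\circ Y,u\rangle+\tfrac12\|u\|^2 .
\]
Adding the two lines, we obtain
$\frac12\|u\|^2\leq2\|Y-X-v\circ Y\|\,\|u\|$.
\end{proof}

\begin{proposition}[Linearization of distances and maps]\label{prop:lin}
Let $\eta_1,\eta_2\in\cD_\theta$, and put
$\lambda^i:=\lambda_{\exp_\theta\eta_i}$ and
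$r:=\|\eta_1\|_\theta+\|\eta_2\|_\theta$. Then
\begin{equation}\label{eq:linW}
\big|\W(\lambda^1,\lambda^2)-\|B_\theta(\eta_2-\eta_1)\|_{\LL^2(\lambda_\theta)}\big|
\leq Cr^2 .
\end{equation}
Moreover, for $\eta\in\cD_\theta$ the optimal map $T$ from $\lambda_\theta$ to
$\lambda_{\exp_\theta\eta}$ satisfies
\begin{equation}\label{eq:linT}
\|T-\id-B_\theta\eta\|_{\LL^2(\lambda_\theta)}\leq C\|\eta\|_\theta^2 .
\end{equation}
\end{proposition}

\begin{proof}
All norms are taken in $\LL^2(\lambda_\theta)$. With $T$ the optimal map from
$\lambda^1$ to $\lambda^2$, set
\[
X:=\varphi_1^{\eta_1},\qquad Y:=\varphi_1^{\eta_2},\qquad Z:=T\circ X,\qquad
v:=B_\theta\eta_2-B_\theta\eta_1 .
\]
Both $Y$ and $Z$ have law $\lambda^2$, and
$\|Z-X\|=\W(\lambda^1,\lambda^2)\leq\|Y-X\|$. The gradient field $v$ is
$Kr$-Lipschitz, so Lemma~\ref{lem:flow} yields
\[
\|Y-X-v\|\leq Cr^2,\qquad \|v\circ Y-v\|\leq Kr\,\|Y-\id\|\leq Cr^2 .
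\]
If $Kr\leq\frac12$, Lemma~\ref{lem:key} now gives $\|Z-Y\|\leq Cr^2$. If
$Kr>\frac12$, the same bound holds because $\|Z-Y\|\leq\diam\Omega$. In both
cases $\|Z-X-v\|\leq Cr^2$. This implies \eqref{eq:linW}, and for $\eta_1=0$,
$\eta_2=\eta$ it is \eqref{eq:linT}.
\end{proof}

The next statement is \cite[Proposition~2.13]{HMST}. Apart from
\eqref{eq:equiv}, it is all the geometry that the main theorem requires.

\begin{proposition}[Chords and arcs]\label{prop:chord}
On $\Lambda\times\Lambda$ we have $\W\leq\W_\Lambda\leq\W+C\,\W^2$.
\end{proposition}

\begin{proof}
Write the two measures as $\lambda=\lambda_\theta$ and
$\lambda'=\lambda_{\exp_\theta\eta}$ with $\eta\in\cD_\theta$. The curve
$\rho_t:=(\varphi_t^\eta)_\#\lambda$ joins them in $\Lambda$, and
$\W(\rho_s,\rho_t)\leq\|\varphi^\eta_s-\varphi^\eta_t\|_{\LL^2(\lambda)}$. By
Lemma~\ref{lem:flow} and \eqref{eq:linT},
\[
\W_\Lambda(\lambda,\lambda')\leq\len(\rho)
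\leq\|B_\theta\eta\|_{\LL^2(\lambda)}+C\|\eta\|_\theta^2
\leq\W(\lambda,\lambda')+C\|\eta\|_\theta^2 .
\]
Finally, $\|\eta\|_\theta\leq L\,\W(\lambda,\lambda')$.
\end{proof}

We also obtain \cite[Theorem~2.14]{HMST}, without a smallness condition on $t$.

\begin{theorem}[Local linearization]\label{thm:lin}
Let $\eta_1,\eta_2\in\cD_\theta$ and $\gamma_i(t):=\exp_\theta(t\eta_i)$. For all
$t\in[0,1]$,
\[
\big|\W_\Lambda(\lambda_{\gamma_1(t)},\lambda_{\gamma_2(t)})
-t\,\|B_\theta(\eta_1-\eta_2)\|_{\LL^2(\lambda_\theta)}\big|
\leq Ct^2(\|\eta_1\|_\theta+\|\eta_2\|_\theta)^2 .
\]
In particular, the distance has right derivative
$\|B_\theta(\eta_1-\eta_2)\|_{\LL^2(\lambda_\theta)}$ at $t=0$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:linW} to $t\eta_1$ and $t\eta_2$, and then
Proposition~\ref{prop:chord}, noting that
$\W(\lambda_{\gamma_1(t)},\lambda_{\gamma_2(t)})\leq
Lt(\|\eta_1\|_\theta+\|\eta_2\|_\theta)$.
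\end{proof}

\section{Sampling and graph approximation}\label{sec:graph}

\subsection{Definitions and main result}

\begin{definition}[Sample graph]
Assume that $\mfold$ has no boundary. Let $\bbP_\mfold$ be a probability measure
on $\mfold$ whose density with respect to volume is bounded below by a positive
constant, and put $\bbP:=E_\#\bbP_\mfold$. Draw $\lambda_1,\dots,\lambda_N$
independently from $\bbP$, and put $\Lambda^N:=\{\lambda_1,\dots,\lambda_N\}$ and
$\bbP_N:=\frac1N\sum_i\delta_{\lambda_i}$. Given $\varepsilon>0$, join
$\lambda_i$ and $\lambda_j$ by an edge of length $\W(\lambda_i,\lambda_j)$
whenever this number is at most $\varepsilon$. The shortest path distance of
this graph is denoted by $\W_{N,\varepsilon}$.
\end{definition}

\begin{definition}[$\infty$-Gromov--Wasserstein distance]
For metric probability spaces $(\mathcal X,d_{\mathcal X},\bbP_{\mathcal X})$ and
$(\mathcal Y,d_{\mathcal Y},\bbP_{\mathcal Y})$, the distance $d_\GW$ between
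them is
\[
\inf_{\pi\in\Pi(\bbP_{\mathcal X},\bbP_{\mathcal Y})}\
\sup_{(x,y),(x',y')\in\spt\pi}|d_{\mathcal X}(x,x')-d_{\mathcal Y}(y,y')| .
\]
\end{definition}

\begin{theorem}[Convergence of the sample graph]\label{thm:main}
Let $m\geq1$ and $h_N=(\log N/N)^{1/m}$. There is a constant $C$ such that for
all large $N$, with probability at least $1-3N^{-3/2}$,
\begin{equation}\label{eq:main}
d_\GW\big((\Lambda,\W_\Lambda,\bbP),(\Lambda^N,\W_{N,\varepsilon},\bbP_N)\big)
\leq C\Big(\frac{h_N}{\varepsilon}+\varepsilon\Big)
\end{equation}
for every $\varepsilon\geq Ch_N$. Consequently, if
$N\varepsilon_N^m/\log N\to\infty$, then almost surely \eqref{eq:main} holds
with $\varepsilon=\varepsilon_N$ for all large $N$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem~3.2]{HMST}, where $m\geq2$. For $m=1$,
\cite[Remark~3.3]{HMST} proposes the stronger condition
$N\varepsilon_N^2/\log\log N\to\infty$. Theorem~\ref{thm:main} shows that it is
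not needed.
\end{remark}

\subsection{Covering and coupling by a row of cells}

In this subsection all distances refer to $\W_\Lambda$, and $\ball(\lambda,s)$
is the open ball in $\Lambda$. By \eqref{eq:equiv}, $\ball(\lambda_\theta,s)$
contains the image of the ball of radius $s/L$ about $\theta$. On the compact
manifold $\mfold$, a ball of radius $r\leq1$ has volume at least a fixed
multiple of $r^m$. So there is $c>0$ with
\begin{equation}\label{eq:mass}
\bbP(\ball(\lambda,s))\geq c\,s^m\qquad\text{for }\lambda\in\Lambda,\ 0<s\leq1 .
\end{equation}
We use nothing about $\Lambda$ here except \eqref{eq:mass} and connectedness.

\begin{lemma}[Listing a tree \cite{Sek,Kar}]\label{lem:tree}
Let $ab$ be an edge of a finite tree. The vertices can be listed without
repetition, beginning with $a$ and ending with $b$, so that consecutive vertices
are at most three edges apart.
\end{lemma}

\begin{proof}
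Deleting $ab$ leaves two smaller trees. By induction, list the one containing
$a$ from $a$ to a neighbor $a'$ of $a$, taking $a'=a$ if it has only one vertex.
In the same way list the other from $b'$ to $b$. Concatenate the two lists; $a'$
and $b'$ are at most three edges apart.
\end{proof}

\begin{lemma}[A row of cells]\label{lem:cells}
For $0<p\leq c$ there is a partition of $\Lambda$ into Borel sets
$U_1,\dots,U_n$ such that $\bbP(U_i)\geq p$ for all $i$, hence $n\leq1/p$, and
\[
\W_\Lambda\leq Cp^{1/m}\quad\text{on }U_i\times U_j\quad\text{whenever }|i-j|\leq1 .
\]
\end{lemma}

\begin{proof}
Let $s:=(p/c)^{1/m}$, and choose a maximal set of centers in $\Lambda$ with
mutual distances at least $2s$. It is finite by \eqref{eq:mass}. Assign each
point of $\Lambda$ to its nearest center, breaking ties by a fixed order. The
cell of a center $z$ contains $\ball(z,s)$, so it has mass at least $p$. By
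maximality it is contained in $\ball(z,2s)$.

The open balls $\ball(z,2s)$ cover the connected space $\Lambda$. Hence the
graph that joins centers at distance less than $4s$ is connected. If there is
more than one center, number the cells by applying Lemma~\ref{lem:tree} to a
spanning tree. Consecutive centers are then within distance $12s$, and points of
equal or consecutive cells are within distance $16s$.
\end{proof}

\begin{lemma}[Covering and coupling]\label{lem:sample}
There is a constant $C_0$ such that for all large $N$, with probability at least
$1-3N^{-3/2}$, both of the following hold:
\begin{enumerate}[(i)]
\item every point of $\Lambda$ is within distance $C_0h_N$ of a sample;
\item there is $\pi\in\Pi(\bbP,\bbP_N)$ with $\W_\Lambda\leq C_0\sqrt{h_N}$ on
$\spt\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i): Use Lemma~\ref{lem:cells} with $p:=3\log N/N=3h_N^m$. The probability
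that some cell contains no sample is at most $p^{-1}e^{-Np}\leq N^{-2}$. Outside
this event, (i) holds.

Part (ii): Use Lemma~\ref{lem:cells} with $p:=\sqrt{\log N/N}$, so that
$p^{1/m}=\sqrt{h_N}$ and $n\leq\sqrt N$. Put $a_0=b_0=0$ and
\[
a_i:=\bbP(U_1\cup\dots\cup U_i),\qquad b_i:=\bbP_N(U_1\cup\dots\cup U_i).
\]
Each $b_i$ is an average of $N$ independent $\{0,1\}$-valued variables with mean
$a_i$. By Hoeffding's inequality \cite{Hoe}, the event $|a_i-b_i|>p$ has
probability at most $2e^{-2Np^2}=2N^{-2}$. So with probability at least
$1-2N^{-3/2}$ we have $|a_i-b_i|\leq p$ for all $i$. Since each cell has mass at
least $p$, this implies
\begin{equation}\label{eq:interlace}
a_{i-1}\leq b_i\leq a_{i+1}\qquad\text{for }1\leq i\leq n-1 .
\end{equation}
Now match the two measures in order. Let $q_{ij}$ be the length of
$(a_{i-1},a_i]\cap(b_{j-1},b_j]$, and set
\[
\pi:=\sum_{q_{ij}>0}q_{ij}\;\bbP(\,\cdot\mid U_i)\otimes\bbP_N(\,\cdot\mid U_j).
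\]
As $\sum_jq_{ij}=\bbP(U_i)$ and $\sum_iq_{ij}=\bbP_N(U_j)$, this is a coupling
of $\bbP$ and $\bbP_N$. By \eqref{eq:interlace}, $b_j\leq a_{i-1}$ if
$i\geq j+2$, and $a_i\leq b_{j-1}$ if $j\geq i+2$. Thus $q_{ij}=0$ unless
$|i-j|\leq1$, and $\pi$ is concentrated on the closed set
$\{\W_\Lambda\leq Cp^{1/m}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event of Lemma~\ref{lem:sample}. Put $r:=C_0h_N$, let
$\varepsilon\geq4r$, and let $\nu,\nu'$ be distinct samples.

\paragraph{Upper bound on the graph distance}
Take a curve in $\Lambda$ of length $\ell$ from $\nu$ to $\nu'$, and cut it into
$M:=\lceil2\ell/\varepsilon\rceil$ arcs of equal length. Move each of the $M-1$
interior division points to a sample within distance $r$. Consecutive points are
then at $\W$-distance at most $\ell/M+2r\leq\varepsilon$, so they form a path in
the graph. Its length is at most $\ell+2r(M-1)\leq(1+4r/\varepsilon)\ell$.
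Taking the infimum over curves, we get
\[
\W_{N,\varepsilon}(\nu,\nu')\leq(1+4r/\varepsilon)\,\W_\Lambda(\nu,\nu').
\]

\paragraph{Lower bound on the graph distance}
By Proposition~\ref{prop:chord}, the endpoints of each edge satisfy
$\W_\Lambda\leq(1+C\varepsilon)\W$. Summing along a shortest path gives
\[
\W_{N,\varepsilon}(\nu,\nu')\geq(1+C\varepsilon)^{-1}\W_\Lambda(\nu,\nu')
\geq(1-C\varepsilon)\,\W_\Lambda(\nu,\nu').
\]

\paragraph{Combining the bounds}
Since $\W_\Lambda$ is bounded,
$|\W_{N,\varepsilon}-\W_\Lambda|\leq C(h_N/\varepsilon+\varepsilon)$ on
$\Lambda^N\times\Lambda^N$. Let $\pi$ be the coupling of Lemma~\ref{lem:sample}.
For $(\lambda,\nu),(\lambda',\nu')\in\spt\pi$,
\begin{align*}
|\W_\Lambda(\lambda,\lambda')-\W_{N,\varepsilon}(\nu,\nu')|
&\leq\W_\Lambda(\lambda,\nu)+\W_\Lambda(\lambda',\nu')
+|\W_\Lambda(\nu,\nu')-\W_{N,\varepsilon}(\nu,\nu')|\\
&\leq2C_0\sqrt{h_N}+C(h_N/\varepsilon+\varepsilon).
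\end{align*}
By \eqref{eq:amgm}, this proves \eqref{eq:main}. The condition
$N\varepsilon_N^m/\log N\to\infty$ means that $\varepsilon_N/h_N\to\infty$, and
$\sum_NN^{-3/2}<\infty$. The almost sure statement therefore follows from the
Borel--Cantelli lemma. \qed

\section{Recovering the tangent space from samples}\label{sec:tangent}

Fix $\theta\in\mfold$ and $\eta_1,\dots,\eta_N\in\cD_\theta$, and let
$\mathcal H:=\LL^2(\lambda_\theta;\R^d)$. For $t\in(0,1]$ let $T_i^t$ be the
optimal map from $\lambda_\theta$ to $\lambda_{\exp_\theta(t\eta_i)}$. Following
\cite[Section~4]{HMST}, we compare the tangent vectors $v_i:=B_\theta\eta_i$
with the observable vectors $w_i^t:=(T_i^t-\id)/t$ through the operators
\[
F:=\frac1N\sum_{i=1}^Nv_i\langle v_i,\cdot\rangle,\qquad
F_t:=\frac1N\sum_{i=1}^Nw_i^t\langle w_i^t,\cdot\rangle
\]
on $\mathcal H$. Their eigenvalues are denoted by $\mu_1\geq\mu_2\geq\cdots$ and
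$\nu_1^t\geq\nu_2^t\geq\cdots$. The range of $F$ is
$\mathcal V:=\vecspan\{v_i\}_i$, whose dimension $k$ is at most $m$ by linearity
of $B_\theta$. So $F$ has exactly $k$ non-zero eigenvalues, and $F_t$ has at
most $N$.

For two $k$-dimensional subspaces $\mathcal V,\mathcal W$ with orthogonal
projections $P,Q$, the cosines of the principal angles $\alpha_1,\dots,\alpha_k$
are the singular values of $Q|_{\mathcal V}$. The subspace distance used in
\cite{HMST} is therefore
\[
d(\mathcal V,\mathcal W):=\Big(\sum_j\sin^2\alpha_j\Big)^{1/2}=\|(I-Q)P\|_\HS,
\]
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. Given \eqref{eq:linT}, only
a standard perturbation argument for singular value decompositions remains.

\begin{theorem}[Recovery of the tangent space]\label{thm:tangent}
There is a constant $C$, independent of $\theta$, $N$ and the $\eta_i$, such
that the following hold for $t\in(0,1]$.
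\begin{enumerate}[(i)]
\item \textbf{Eigenvalues:} $|\mu_j-\nu_j^t|\leq Ct$ for $j\leq k$, and
$0\leq\nu_j^t\leq Ct^2$ for $j>k$. In particular,
$\nu_k^t-\nu_{k+1}^t\geq\mu_k-2Ct$ if $k\geq1$.
\item \textbf{Eigenvectors:} If $k\geq1$ and $\mathcal W^t$ is spanned by
orthonormal eigenvectors of $F_t$ for $\nu_1^t,\dots,\nu_k^t$, then
$d(\mathcal V,\mathcal W^t)\leq Ct/\sqrt{\mu_k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A,A_t:\R^N\to\mathcal H$ have columns $v_i/\sqrt N$ and $w_i^t/\sqrt N$, so
that $F=AA^*$ and $F_t=A_tA_t^*$. By \eqref{eq:vel}, and by \eqref{eq:linT}
applied to $t\eta_i$,
\[
\|A\|_\HS\leq C,\qquad\delta:=\|A-A_t\|_\HS\leq Ct .
\]
For $j\leq N$ we have $\sqrt{\mu_j}=\max_{\dim U=j}\min_{x\in U,|x|=1}\|Ax\|$,
and likewise for $\nu_j^t$ and $A_t$. Hence
$|\mu_j^{1/2}-(\nu_j^t)^{1/2}|\leq\delta$ for all $j$, which gives (i).

Let $P,Q$ be the orthogonal projections onto $\mathcal V,\mathcal W^t$. Among
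orthogonal projections of rank $k$, the projection $Q$ maximizes
$\tr(QF_t)=\|QA_t\|_\HS^2$. Thus
\[
\|(I-Q)A_t\|_\HS\leq\|(I-P)A_t\|_\HS=\|(I-P)(A_t-A)\|_\HS\leq\delta .
\]
Since $AA^*\geq\mu_kP$, we conclude that
$\sqrt{\mu_k}\,\|(I-Q)P\|_\HS\leq\|(I-Q)A\|_\HS\leq2\delta$.
\end{proof}

\begin{remark}
As $t\leq1$ and $\mu_k\leq C$, Theorem~\ref{thm:tangent} contains
\cite[Theorem~4.9]{HMST}, whose bounds are $C\sqrt t$ for the eigenvalues and
$2C\sqrt t/\mu_k$ for the subspaces. It also accounts for the $O(t^2)$ decay of
the residual eigenvalues seen numerically in \cite[Section~6]{HMST}. The bound
$\|w_i^t-v_i\|\leq Ct$ answers the question in \cite[Remark~2.16]{HMST}, and its
order is optimal. Indeed, translate a fixed measure along the unit circle in
$\R^2\simeq\mathbb C$ and take $\|\eta_1\|_\theta=1$. Then
$\|w_1^t-v_1\|=|(e^{\mathrm it}-1)/t-\mathrm i|\sim t/2$ as $t\to0$.
\end{remark}

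\section{Conclusion and outlook}

The convergence of the sample graph rests on two properties of $\Lambda$: the
chord--arc bound of Proposition~\ref{prop:chord} and the lower mass bound
\eqref{eq:mass}. The argument of Section~\ref{sec:graph} therefore applies to
any metric space whose induced length metric is bounded and has these two
properties. For $m\geq2$ our coupling is much coarser than the optimal one of
\cite{GTS}. By \eqref{eq:amgm} this costs nothing in \eqref{eq:rate}, but a
Gromov--Wasserstein rate below $\sqrt{h_N}$ would call for a finer coupling, as
well as for second-order estimates on the graph distance.

\end{document}
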